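\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\bk}{\bar{\kappa}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Accelerated Learning over Multiple Access Fading Channels without an Error Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of an average of $N$ local loss functions by nodes that reach a parameter server (PS) through a noisy fading multiple access channel (MAC). The error bound of the AGMA algorithm of Paul, Friedman and Cohen decays linearly only to a floor, and the best stochastic gradient methods replace this floor by a term of order $1/k$ after $k$ slots. We develop Modular AGMA (MAGMA), which has neither term. It uses the bandwidth, average energy and feedback of AGMA, needs no knowledge of the instantaneous channel gains, and converges linearly to the exact minimizer of a strongly convex objective for every $N$ and every positive power. For a fixed channel law and condition number $\kappa$, it halves the error every $\sqrt{\kappa}+N$ slots, up to logarithmic factors that do not depend on the accuracy. If nodes learn their past gains, $N$ is replaced by $\log N$. For convex objectives the error is $O(k^{-2}\log^3k)$ in a fixed network. We also prove a converse for arbitrary protocols with feedback. In fixed dimension it shows that, without gain knowledge, the linear cost in $N$ is necessary up to a logarithm.
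\end{abstract}

\section{Introduction}

Consider $N$ wireless nodes, each holding a loss function $f_n$ on $\R^d$, and a PS that seeks
\begin{equation}\label{eq:problem}
\theta^*\in\arg\min_{\theta\in\R^d}F(\theta),\qquad F=\frac1N\sum_{n=1}^N f_n .
\end{equation}
In over-the-air learning the nodes transmit at the same time and the channel adds their signals. A slot then takes $d$ channel uses whatever the size of the network, but the sum arrives distorted by fading and noise.

Paul, Friedman and Cohen \cite{PFC} applied Nesterov's method directly to this distorted sum. Let $F$ be $\mu$-strongly convex with $L$-Lipschitz gradient, let $\kappa=L/\mu$, and let $\sigma^2$ bound the variance of the normalized received gradient. At the recommended stepsize, their main theorem bounds the expected error of AGMA after $k$ slots by
\begin{equation}\label{eq:agma}
\big(1-\kappa^{-1/2}\big)^k\,V_0+\frac{\sigma^2}{\sqrt{\mu L}},
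\end{equation}
where $V_0$ depends on the initialization. The second term is a positive constant in any fixed network. This paper shows that it can be removed while the convergence stays linear and accelerated.

\subsection{Related work}

AGMA extends the non-accelerated scheme of Sery and Cohen \cite{SC}. The received signal is an unbiased stochastic gradient after scaling, so multistage accelerated stochastic approximation \cite{GL,AFGO} improves \eqref{eq:agma} to
\begin{equation}\label{eq:sa}
O\Big(e^{-k/(C\sqrt\kappa)}\,V_0+\frac{\sigma^2}{\mu k}\Big).
\end{equation}
Here and below, $C$ is an absolute constant that may change between occurrences. The order of \eqref{eq:sa} is optimal for a black-box stochastic oracle. The theory of state-dependent noise \cite{IJLL} replaces $\sigma^2$ by the variance at $\theta^*$. That variance is still positive, even without receiver noise, unless every $\nabla f_n(\theta^*)$ vanishes.

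The guarantees we know of for heterogeneous data over a noisy fading MAC at bounded power are likewise polynomial, or have a floor. Time-varying precoding gives the rate $1/k$ \cite{COTAF,CHARGE}, and has been combined with control variates \cite{GCE}. Other recent work minimizes the floor by power control \cite{AM} or treats non-convex losses under heterogeneous fading \cite{XMES}. For channels without fading, \cite{JMT,Jha} give lower bounds and nearly matching digital schemes, with modulo-lattice decoding in \cite{Jha}. Most of these papers allow stochastic local gradients, which by themselves force a polynomial rate. As in \cite{PFC}, we take local gradients to be exact, so that the channel is the only obstacle.

Over \emph{error-free} rate-limited links, linear and accelerated rates are obtained by compressing differences \cite{ADIANA,LKH}. Over a noisy link, the noise in successive differences accumulates \cite{SRRG}. On a MAC there is a further difficulty: feedback tells a node what sum the PS received, but the node does not know what that sum should have been.

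Our construction borrows several ideas. The inner iteration is a variant of accelerated variance reduction \cite{SVRG,Katyusha,Varag}, with the anchor momentum of Allen-Zhu \cite{Katyusha}. Modular computation over a MAC goes back to Nazer and Gastpar \cite{NG}, and recovering a number from noisy phases at several frequencies is familiar from phase estimation \cite{Kitaev}. Rescaling through feedback appears in \cite{SK}, and zooming out after a failure appears in quantized control \cite{BL}. The converse uses conditional information and Hellinger distance as in \cite{BJKS}, and a correlation argument of fingerprinting type \cite{DSSUV}.

\subsection{Main Results}

Let $c$ be the coefficient of variation of the channel gain, and let $s$ be the inverse of the signal-to-noise ratio (SNR) of a single node.

First, we develop the MAGMA algorithm. It alternates analog transmissions of gradient differences with transmissions of gradients reduced modulo a random period. The latter have bounded amplitude at every resolution and do not rely on earlier estimates. They allow the PS both to measure $\nabla F$ precisely and to detect its own past mistakes.

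Second, we prove that the expected error decays as $e^{-k/(C\tau)}$ with no additive term (Theorem \ref{th:main}). Up to logarithms, and for local losses whose smoothness constants are of order $L$,
\[
\tau=\sqrt\kappa+M+\sqrt{\kappa M(c^2+s)/N},\qquad M=1+Nc^2+s .
\]
The fading needs only a finite variance. Accuracy $\varepsilon$ thus takes $O(\log(1/\varepsilon))$ slots, against order $1/\varepsilon$ under \eqref{eq:sa}. To our knowledge this is the first linear rate to the exact minimizer in this model. For convex losses we obtain the rate $k^{-2}\log^3k$ in a fixed network (Theorem \ref{th:convex}).

Third, we prove lower bounds for all protocols (Theorem \ref{th:lower}). They show that the terms $Nc^2$ and $s$ in $M$ come from the channel and not from our design. For a family of quadratic losses in fixed dimension, they determine the optimal number of slots up to logarithmic factors.

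\section{Preliminaries}

Norms are Euclidean. For a differentiable $f$, write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

\begin{definition}
A differentiable function $f:\R^d\to\R$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. It is $\mu$-strongly convex if $D_f(x,y)\ge\frac\mu2\|x-y\|^2$ for all $x,y$.
\end{definition}

The following facts are standard \cite[Sec.~2.1]{Nesterov}.

\begin{lemma}\label{lem:std}
If $f$ is convex and $L$-smooth, then
\begin{equation}\label{eq:coco}
\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le D_f(x,y)\le\tfrac L2\|x-y\|^2 .
\end{equation}
If $f$ is $\mu$-strongly convex with minimizer $x^*$, then
\begin{equation}\label{eq:sc}
\tfrac\mu2\|x-x^*\|^2\le f(x)-f(x^*)\le\tfrac1{2\mu}\|\nabla f(x)\|^2 .
\end{equation}
\end{lemma}

\section{Network Model and Problem Statement}\label{sec:model}

We use the channel of \cite{PFC}, written after phase correction and matched filtering. In slot $k$, node $n$ sends $x_{n,k}\in\R^d$ and the PS observes
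\begin{equation}\label{eq:channel}
y_k=\sum_{n=1}^N h_{n,k}x_{n,k}+w_k .
\end{equation}
The gains $h_{n,k}\ge0$ are i.i.d.\ with mean $\mu_h>0$ and variance $\sigma_h^2<\infty$. The noise vectors $w_k\sim\mathcal N(0,\sigma_w^2I_d)$, with $\sigma_w>0$, are i.i.d.\ and independent of the gains. After each slot the PS can broadcast without error. A protocol with $k$ slots has \emph{power $P$} if
\begin{equation}\label{eq:power}
\frac1k\sum_{t=1}^k\E\|x_{n,t}\|^2\le P\qquad\text{for every node }n .
\end{equation}
We set
\[
c=\frac{\sigma_h}{\mu_h},\qquad s=\frac{d\sigma_w^2}{\mu_h^2P}.
\]
AGMA sends $\sqrt{E_N}\,\nabla f_n$ and assumes $\E\|\nabla f_n\|^2\le G$ along its trajectory. This corresponds to $P=E_NG$, and to $\sigma^2=(Nc^2+s)G/N^2$ in \eqref{eq:agma} and \eqref{eq:sa}.

A protocol is \emph{blind} if no party uses the realized gains. AGMA is blind. A protocol is \emph{gain-aware} if gains may be used once their slot has ended. The model of \cite{PFC} allows this as well, since each node there knows its channel state. Define
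\begin{equation}\label{eq:M}
M=\begin{cases}1+Nc^2+s&\text{in the blind case},\\ (1+c^2+s)\log_2(2N)&\text{in the gain-aware case}.\end{cases}
\end{equation}

Each $f_n$ is convex and $\bar L$-smooth, and $F$ is $L$-smooth with $L\le\bar L$. Node $n$ can evaluate $\nabla f_n$. The only gradient bound we assume is $\|\nabla F(\hat\theta_0)\|^2\le G$ at the initial model $\hat\theta_0$, for some $G>0$. The parameters of the losses and the channel statistics $\mu_h,\sigma_h,\sigma_w$ are known to all parties. The goal is to make the expectation of
\[
\err(\theta)=F(\theta)-F(\theta^*)
\]
small at the model $\hat\theta_k$ that the PS holds after $k$ slots.

\section{The Proposed Modular AGMA (MAGMA) Algorithm}\label{sec:alg}

Let $F$ be $\mu$-strongly convex, and put
\[
\kappa=L/\mu,\qquad \bk=\bar L/\mu,\qquad Q=8\bk d,\qquad\Lambda=\ln Q .
\]
The PS keeps a model $\hat\theta$ and a number $r$, its current guess of an upper bound on $\|\nabla F(\hat\theta)\|$. The algorithm is built from three routines.

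\emph{1) The routine \textsc{Sum}} estimates $\sum_n\varphi_n$ for local vectors $\varphi_n\in[-\frac12,\frac12]^d$, using $\ell$ slots.

In the blind case, $\ell=\lceil10^5M\rceil$. Node $n$ sends $2\sqrt{P/d}\,\varphi_n$ in every slot, and the PS divides the average output by $2\mu_h\sqrt{P/d}$.

In the gain-aware case, let $\nu=10^5(1+c^2+s)$, $\ell=\lceil\nu\ln(10^5N^2)\rceil$ and $\gamma=\sqrt{4P\ell/(d\nu)}$. Node $n$ starts from $\rho_{n,0}=\varphi_n$. In slot $t=0,\dots,\ell-1$ it sends $\gamma\rho_{n,t}$, and afterwards it sets
\[
\rho_{n,t+1}=\Big(1-\frac{h_{n,t}}{\nu\mu_h}\Big)\rho_{n,t}.
\]
The PS divides the sum of the outputs by $\gamma\nu\mu_h$. In both cases $M\le\ell\le CM$, and no gain is ever inverted.

\emph{2) The routine \textsc{Grad}$(\theta,r)$} estimates $\nabla F(\theta)$. Let $[\cdot]$ denote coordinatewise reduction modulo $1$ into $[-\frac12,\frac12)$. Let $\eta=rQ^{-17}/\sqrt d$, and let $\mathcal G$ be the set of integer multiples of $\eta/100$ in $[-2\kappa r,2\kappa r]$. The routine makes $m=\lceil270\Lambda\rceil$ independent trials. In each trial the PS broadcasts a number $\xi$ drawn uniformly from $[0,1/\eta]$, and obtains $\hat\varphi$ by running \textsc{Sum} on
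\[
\varphi_n=\big[\xi\nabla f_n(\theta)/N\big].
\]
A candidate $g\in\mathcal G$ gets a vote in coordinate $i$ if $|[\hat\varphi_i-\xi g]|\le0.02$. Coordinate $i$ of the output is the smallest candidate with more than $m/2$ votes, or $2\kappa r$ if there is none. The routine takes $B=m\ell$ slots.

\emph{3) The routine \textsc{Phase}$(\theta_0,\Delta,X,r)$} halves an error bound $\Delta$ within a closed ball $X\ni\theta_0$. Let $T$ be the smallest multiple of $B$ with
\begin{equation}\label{eq:T}
T\ge70\max\Big\{\sqrt\kappa,\ \sqrt{\bk B(c^2+s)/N}\Big\},
\end{equation}
and set
\begin{equation}\label{eq:par}
\alpha=\frac{12}T,\qquad p=\frac1{2B},\qquad A^2=\frac{48\bar LNB\Delta}T,\qquad u_0=\theta_0 .
\end{equation}
The steps $t=0,\dots,T-1$ are grouped into blocks of $B$ steps, and each block has an anchor $\tilde\theta$. The first anchor is $\theta_0$. Each later anchor is the average of the $B$ points $\theta_{t+1}$ produced in the preceding block. A block opens with the call $\hat g=\textsc{Grad}(\tilde\theta,r)$. Each of its steps then uses one slot, with channel output $y$:
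\begin{align}
z_t&=(1-\alpha-p)\theta_t+\alpha u_t+p\tilde\theta,\label{eq:z}\\
x_n&=\frac{\sqrt P}A\big(\nabla f_n(z_t)-\nabla f_n(\tilde\theta)\big),\qquad v_t=\hat g+\frac{A\,y}{N\mu_h\sqrt P},\label{eq:x}\\
u_{t+1}&=\Pi_X\Big(u_t-\frac\alpha\mu v_t\Big),\qquad\theta_{t+1}=z_t+\alpha(u_{t+1}-u_t).\label{eq:u}
\end{align}
Here $\Pi_X$ is the projection onto $X$. The PS broadcasts $u_{t+1}$, from which the nodes compute the other points. Since $\alpha+p\le1$, all of these points lie in $X$. The routine returns $\frac1T\sum_{t=1}^T\theta_t$ and takes $2T$ slots.

Algorithm \ref{alg} combines the routines in stages of
\[
S=B+2KT\ \text{ slots},\qquad K=\lceil15\log_2Q\rceil .
\]
We let $\hat\theta_k$ be the value of $\hat\theta$ after the $\lfloor k/S\rfloor$ stages completed within $k$ slots.

\begin{algorithm}
\caption{MAGMA algorithm}\label{alg}
\begin{algorithmic}[1]
\State $\hat\theta\gets\hat\theta_0$, \ $r\gets2\sqrt G$
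\For{each stage}
\If{$\|\textsc{Grad}(\hat\theta,r)\|\le3r/4$}\Comment{accept the guess}
\State $X\gets\{\theta:\|\theta-\hat\theta\|\le r/\mu\}$
\For{$i=0,\dots,K-1$}
\State $\hat\theta\gets\textsc{Phase}\big(\hat\theta,\,2^{-i}r^2/(2\mu),\,X,\,r\big)$
\EndFor
\State $r\gets r/Q$
\Else\Comment{reject the guess}
\State $r\gets Qr$, and all nodes stay silent for $2KT$ slots
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}

Throughout, $k$ counts all slots, including those spent in \textsc{Grad}.

\subsection{Analyzing MAGMA under a Strongly Convex Objective}

\begin{theorem}\label{th:main}
In the model of Section \ref{sec:model}, let $F$ be $\mu$-strongly convex, and let $N\ge1$ and $P>0$ be arbitrary. With $M$ as in \eqref{eq:M}, define
\begin{equation}\label{eq:tau}
\tau=\sqrt\kappa+M\Lambda+\sqrt{\frac{\bk M\Lambda(c^2+s)}N}.
\end{equation}
Then every stage of MAGMA has power $P$, the stage length satisfies $S\le C\tau\Lambda$, and for all $k\ge0$,
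\begin{equation}\label{eq:main}
\E[F(\hat\theta_k)]-F(\theta^*)\le\frac G{2\mu}\,Q^{-\lfloor k/S\rfloor}\le\frac{QG}{2\mu}\exp\Big(-\frac k{C\tau}\Big).
\end{equation}
\end{theorem}

Appendix \ref{app:main} contains the proof. We first discuss the bound.

\subsubsection{Effect of fading and noise}
In \eqref{eq:agma} and \eqref{eq:sa} the channel contributes an additive term. In \eqref{eq:main} it affects only the time constant, so for every fixed network \eqref{eq:main} is eventually smaller than both by a factor exponential in $k$. The earlier methods can be better over short horizons. For a given horizon one can run whichever method has the smallest bound.

\subsubsection{Effect of the network size}
Suppose that $c$ and $s$ are bounded. In the blind case $\tau=O(\sqrt{\bk\Lambda}+N\Lambda)$, so the costs of conditioning and of network size add. By comparison, accelerated variance reduction that polls one node per slot has time constant $O(N+\sqrt{N\bk})$ even over perfect links \cite{Katyusha}. In the gain-aware case $\tau=O(\sqrt\kappa+\Lambda\log(2N))$ once $N/\log(2N)\ge\Lambda\bar L/L$. This is the order of Nesterov's noiseless method plus a polylogarithmic term. For arbitrary $c$ and $s$, we have $\tau\le\sqrt\kappa+2M\Lambda$ whenever $N\ge\bk$.

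\subsubsection{Transmission energy}
No scaling law for $E_N$ is needed for convergence. Also, the time average in \eqref{eq:power} is not essential. Run MAGMA with power $P/2$ after a public delay that is uniform on $\{0,\dots,S-1\}$. Any $S$ consecutive slots meet at most two stages, so $\E\|x_{n,k}\|^2\le P$ in each single slot, as for AGMA. This at most doubles $\tau$ and multiplies the bound by $Q$.

\subsection{Analyzing MAGMA under a Convex Objective}

\begin{theorem}\label{th:convex}
In the model of Section \ref{sec:model}, let $F$ have a minimizer with $\|\hat\theta_0-\theta^*\|\le R$. Let $0<\varepsilon\le LR^2$ and $\Lambda_\varepsilon=\ln(16d\bar LR^2/\varepsilon)$. Run MAGMA with $G=L^2R^2$ on the losses $f_n(\theta)+\frac{\varepsilon}{2R^2}\|\theta-\hat\theta_0\|^2$. Then every stage has power $P$, and $\E[F(\hat\theta_k)]-F(\theta^*)\le\varepsilon$ for all
\begin{equation}\label{eq:convex}
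k\ge C\bigg(\Lambda_\varepsilon\sqrt{\frac{LR^2}\varepsilon}+M\Lambda_\varepsilon^2+\Lambda_\varepsilon^{3/2}\sqrt{\frac{\bar LR^2M(c^2+s)}{N\varepsilon}}\bigg).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:convex}. In a fixed network, tuning $\varepsilon$ to the horizon gives error $O(k^{-2}\log^3k)$. Theorem 2 of \cite{PFC} has a floor and covers fewer than $N$ iterations. Accelerated stochastic approximation leaves a term of order $k^{-1/2}$ \cite{Lan,IJLL}.

\subsection{A Lower Bound for Arbitrary Protocols}

Consider $\hat\theta_0=0$ and the losses
\begin{equation}\label{eq:family}
f_n(\theta)=\frac\mu2\|\theta\|^2-\sqrt{G/d}\,\langle a_n,\theta\rangle,\qquad a_n\in[-1,1]^d .
\end{equation}
They have $\kappa=\bk=1$ and $\|\nabla f_n(0)\|^2\le G$. We allow arbitrary encoders, unlimited local computation, shared randomness, and feedback of all past outputs.

Call the gain law \emph{$\Gamma$-regular} if it is a mixture that gives some weight $\omega\in(0,1]$ to an absolutely continuous density $\phi$ on $\R$ with Fisher information $J=\int\phi'^2/\phi<\infty$, and
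\[
\frac{2+J\,\E[h^2]/4}{\omega}\le\Gamma .
\]
Any gain law whose density is bounded away from zero on some interval is regular, since the density dominates a multiple of a smooth bump. The definition is scale invariant, so $\Gamma$ is an absolute constant for Rayleigh fading. The Gamma law of shape $j=1/c^2\ge3$ has $J\,\E[h^2]=j(j+1)/(j-2)$, and is therefore $(2/c^2)$-regular with $\omega=1$.

\begin{theorem}\label{th:lower}
Let $0<\varepsilon\le G/(48\mu N)$. Suppose that a protocol with $k$ slots has power $P$ and expected error at most $\varepsilon$ on every instance of \eqref{eq:family}. Whether it is blind or gain-aware,
\begin{equation}\label{eq:low1}
k\ge\frac1C\cdot\frac s{1+c^2}\,\ln\Big(1+\frac G{2\mu N^2\varepsilon}\Big).
\end{equation}
If it is blind and the gain law is $\Gamma$-regular, then also
\begin{equation}\label{eq:low2}
k\ge\frac1C\cdot\frac N{d\,\Gamma\ln W}\,\ln\Big(1+\frac G{2\mu N^2\varepsilon}\Big),\qquad W=2N+\frac{N^3(1+c^2)}s .
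\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:lower}.

\subsubsection{Tightness}
Fix $d$, take Rayleigh fading or Gamma fading with $c^2\le1/3$, and suppose that $Nc^2+s\ge1$. For $\varepsilon$ as in Theorem \ref{th:lower}, put $q=G/(2\mu N^2\varepsilon)$. Up to factors logarithmic in $N$ and $1/s$, the optimal number of slots of a blind protocol on \eqref{eq:family} is
\[
1+M\ln(1+q).
\]
Theorem \ref{th:lower} gives the lower bound. For $q\le1$, it is matched by sending $\sqrt{P/d}\,a_n$ for $\lceil Mq\rceil$ slots and averaging, since $k$ such slots give error at most $MG/(2\mu N^2k)$. For $q>1$, Theorem \ref{th:main} has $\tau=O(M)$ and needs $O(M\ln(2N)\ln(1+q))$ slots. Thus the $1/k$ law is essentially optimal for about $M$ slots, and linear convergence takes over afterwards.

\subsubsection{The cost of ignoring the gains}
Under Rayleigh fading with $d$ and the SNR fixed, every blind protocol has time constant $\Omega(N/\log N)$ on \eqref{eq:family}. Gain-aware MAGMA has time constant $O(\log N)$.

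\section{Conclusion}

With exact local gradients and an error-free downlink, a noisy fading MAC forces neither an error floor nor a polynomial rate. Accelerated linear convergence is possible for any network size and power. Our results are theoretical: the constants are large and unoptimized, and we report no experiments. We have not shown that the factor $\Lambda$ or the last term of \eqref{eq:tau} is necessary, and \eqref{eq:low2} leaves a gap of a factor $d$ in high dimension.

\appendices

\section{Lemmas on the Communication Routines}

\begin{lemma}\label{lem:sum}
For any inputs, \textsc{Sum} has power $P$, and each coordinate of its output has mean squared error at most $10^{-5}$.
\end{lemma}

\emph{Proof.} In the blind case each slot uses energy $(4P/d)\|\varphi_n\|^2\le P$. The estimate is unbiased, and coordinate $i$ has variance $(c^2\sum_n\varphi_{n,i}^2+s/4)/\ell\le M/(4\ell)$.

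In the gain-aware case,
\[
\E\Big(1-\frac h{\nu\mu_h}\Big)^2=1-\frac2\nu+\frac{1+c^2}{\nu^2}\le1-\frac1\nu .
\]
Each coordinate of $\rho_{n,t}$ therefore has second moment at most $\frac14(1-1/\nu)^t$, and the expected total energy of a node is at most $\gamma^2d\nu/4=P\ell$. Since $h_{n,t}\rho_{n,t}=\nu\mu_h(\rho_{n,t}-\rho_{n,t+1})$, the output equals
\[
\sum_n\varphi_n-\sum_n\rho_{n,\ell}+\frac1{\gamma\nu\mu_h}\sum_tw_t .
\]
In each coordinate, the two error terms have second moments at most $N^2e^{-\ell/\nu}/4$ and $s/(4\nu)$. Both are at most $10^{-5}/4$. \done

\begin{lemma}\label{lem:grad}
For any $\theta$ and $r>0$, the call $\hat g=\textsc{Grad}(\theta,r)$ has power $P$ and satisfies $\|\hat g\|\le2\kappa r\sqrt d$. With probability at least $1-Q^{-18}$, the following implication holds:
\begin{equation}\label{eq:grad}
\|\nabla F(\theta)\|\le2\kappa r\ \text{ or }\ \|\hat g\|<2\kappa r\quad\Longrightarrow\quad\|\hat g-\nabla F(\theta)\|\le rQ^{-17}.
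\end{equation}
\end{lemma}

\emph{Proof.} The first two claims follow from Lemma \ref{lem:sum} and the definition of the output. Fix a coordinate $i$, and let $g^*=\partial_iF(\theta)$. In each trial $\hat\varphi_i\equiv\xi g^*+e\pmod1$, where $e$ is the error of \textsc{Sum}. By Lemma \ref{lem:sum}, $\Pr(|e|>0.01)\le0.1$.

A candidate with $|g-g^*|\le\eta/100$ gets a vote whenever $|e|\le0.01$, hence with probability at least $0.9$.

Now let $|g-g^*|>\eta$. A vote requires $|e|>0.01$ or $|[\xi(g^*-g)]|\le0.03$. The variable $\xi|g^*-g|$ is uniform on $[0,\lambda]$ for some $\lambda>1$, so the latter event has probability at most $0.06\lceil\lambda\rceil/\lambda\le0.12$. Such a candidate gets a vote with probability at most $0.22$.

By Hoeffding's inequality, a given candidate of either kind falls on the wrong side of $m/2$ with probability at most $e^{-2(0.28)^2m}\le e^{-m/7}\le Q^{-38}$. The number of pairs $(i,g)$ is at most $d(400\kappa\sqrt d\,Q^{17}+1)\le Q^{20}$. So with probability at least $1-Q^{-18}$, two things hold in every coordinate: each winning candidate is within $\eta$ of $g^*$, and a winner exists if $|g^*|\le2\kappa r$. Either hypothesis in \eqref{eq:grad} then implies that every coordinate has a winner, and the error is at most $\eta\sqrt d=rQ^{-17}$. \done

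\section{Proof of Theorem \ref{th:main}}\label{app:main}

The proof has five steps. Steps 1 and 2 analyze a phase when the guess $r$ is valid. Step 3 treats a stage that starts from an arbitrary state, and Step 4 verifies the power constraint. Step 5 controls the failed stages through a potential function.

\medskip\noindent\emph{Step 1: One step of a phase.}

In Steps 1 and 2 we condition on the history up to an accepted test, and assume that the center $\hat\theta$ of $X$ satisfies $\|\nabla F(\hat\theta)\|\le r$. Then $\theta^*\in X$ by \eqref{eq:sc}, and $\|\nabla F\|\le r+Lr/\mu\le2\kappa r$ on $X$. Since $K-1<15\log_2Q$, every phase has
\begin{equation}\label{eq:Delta}
\Delta\ge r^2/(2\mu Q^{15}).
\end{equation}

Write $v_t=\nabla F(z_t)+b+\zeta_t$, where $b=\hat g-\nabla F(\tilde\theta)$, and let $D_t=D_F(\tilde\theta,z_t)\ge0$. Given the past, $\zeta_t$ has mean zero. By \eqref{eq:channel}, \eqref{eq:x}, and \eqref{eq:coco} applied to each $f_n$, its conditional second moment is
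\begin{equation}\label{eq:var}
\frac{c^2}{N^2}\sum_n\|\nabla f_n(z_t)-\nabla f_n(\tilde\theta)\|^2+\frac{sA^2}{N^2}\le\frac{2\bar Lc^2}ND_t+\frac{sA^2}{N^2}.
\end{equation}
We always have $\|b\|\le4\kappa r\sqrt d\le Qr$, so Lemma \ref{lem:grad} gives $\E\|b\|\le2rQ^{-17}$. The diameter of $X$ is $2r/\mu$ and $Q\ge8$. With \eqref{eq:Delta}, this yields
\begin{equation}\label{eq:bias}
\E|\langle b,u_{t+1}-\theta^*\rangle|\le\frac{4r^2}{\mu Q^{17}}\le\frac\Delta8 .
\end{equation}

Let $l(\theta)=F(z_t)+\langle\nabla F(z_t),\theta-z_t\rangle$. By \eqref{eq:T}, $L\alpha^2\le\mu/2$, so smoothness gives
\[
F(\theta_{t+1})\le l(\theta_{t+1})+\tfrac\mu4\|u_{t+1}-u_t\|^2 .
\]
We have $\theta_{t+1}=(1-\alpha-p)\theta_t+p\tilde\theta+\alpha u_{t+1}$. The function $l$ is affine, $l\le F$, and $l(\tilde\theta)=F(\tilde\theta)-D_t$. Therefore
\[
\err(\theta_{t+1})\le(1-\alpha-p)\err(\theta_t)+p\err(\tilde\theta)-pD_t+\alpha\langle\nabla F(z_t),u_{t+1}-\theta^*\rangle+\tfrac\mu4\|u_{t+1}-u_t\|^2 .
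\]
Put $U_t=\frac\mu2\|u_t-\theta^*\|^2$. The optimality condition of the projection and Young's inequality give, respectively,
\begin{align*}
\alpha\langle v_t,u_{t+1}-\theta^*\rangle&\le U_t-U_{t+1}-\tfrac\mu2\|u_{t+1}-u_t\|^2,\\
-\alpha\langle\zeta_t,u_{t+1}-\theta^*\rangle&\le-\alpha\langle\zeta_t,u_t-\theta^*\rangle+\tfrac{\alpha^2}\mu\|\zeta_t\|^2+\tfrac\mu4\|u_{t+1}-u_t\|^2 .
\end{align*}
Substitute $\nabla F(z_t)=v_t-\zeta_t-b$. The terms $\|u_{t+1}-u_t\|^2$ cancel, and $\langle\zeta_t,u_t-\theta^*\rangle$ has mean zero. By \eqref{eq:T} and \eqref{eq:par},
\[
\frac{\alpha^2}\mu\cdot\frac{2\bar Lc^2}N=\frac{288\bk c^2}{NT^2}\le\frac p2,\qquad
\frac{\alpha^2}\mu\cdot\frac{sA^2}{N^2}=\alpha\Delta\,\frac{576\bk Bs}{NT^2}\le\frac{\alpha\Delta}8 .
\]
Combining these bounds with \eqref{eq:var} and \eqref{eq:bias}, we obtain
\begin{equation}\label{eq:step}
\E\Big[\err(\theta_{t+1})+U_{t+1}+\frac p2D_t\Big]\le\E\big[(1-\alpha-p)\err(\theta_t)+p\err(\tilde\theta)+U_t\big]+\frac{\alpha\Delta}4 .
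\end{equation}

\medskip\noindent\emph{Step 2: A phase halves the error bound.}

Suppose that $\E\err(\theta_0)\le\Delta$. By convexity, the sum of $\err(\tilde\theta)$ over the $T$ steps is at most $B\err(\theta_0)+\sum_{t=1}^T\err(\theta_t)$. Also $U_0\le\err(\theta_0)$ by \eqref{eq:sc}. Summing \eqref{eq:step} gives
\[
\alpha\sum_{t=1}^T\E\err(\theta_t)+\frac p2\sum_{t=0}^{T-1}\E D_t\le(2+pB)\Delta+\frac{\alpha T\Delta}4\le6\Delta .
\]
Since $\alpha T=12$ and $p=1/(2B)$, it follows that
\begin{equation}\label{eq:half}
\E\,\err\Big(\frac1T\sum_{t=1}^T\theta_t\Big)\le\frac\Delta2,\qquad\sum_{t=0}^{T-1}\E D_t\le24B\Delta .
\end{equation}
The first phase starts with error at most $r^2/(2\mu)$, by \eqref{eq:sc}. By induction, \eqref{eq:half} holds in all $K$ phases, and the final point $\hat\theta'$ satisfies $\E\err(\hat\theta')\le r^2/(2\mu Q^{15})$. By \eqref{eq:coco}, $\|\nabla F\|^2\le2L\err$. Markov's inequality now gives
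\begin{equation}\label{eq:markov}
\Pr\Big(\|\nabla F(\hat\theta')\|>\frac r{2Q}\Big)\le4\kappa Q^{-13}\le\tfrac12Q^{-12}.
\end{equation}

\medskip\noindent\emph{Step 3: A stage from an arbitrary state.}

Condition on the history at the start of a stage. Let $(\hat\theta,r)$ be the state and $g=\|\nabla F(\hat\theta)\|$, and use primes for the values at the end of the stage. If \eqref{eq:grad} holds for the test, then the test accepts when $g\le r/2$ and rejects when $g>r$. Hence, by Lemma \ref{lem:grad} and \eqref{eq:markov}, one of the following occurs with probability at least $1-Q^{-18}-\frac12Q^{-12}\ge1-Q^{-12}$:
\begin{itemize}
\item[(a)] $r'=r/Q$ and $g'\le r'/2$;
\item[(b)] $g>r/2$, $r'=Qr$ and $g'=g$.
\end{itemize}
The model either stays fixed or moves within $X$. So for every outcome,
\begin{equation}\label{eq:always}
r/Q\le r'\le Qr,\qquad g'\le g+\kappa r .
\end{equation}

\medskip\noindent\emph{Step 4: The power constraint.}

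Every call of \textsc{Grad} has power $P$, so only the slots \eqref{eq:x} remain.

Suppose that $g\le r$ and the test accepts. By \eqref{eq:coco} and \eqref{eq:half}, the expected energy of all nodes together in the $T$ such slots of a phase is at most
\[
\frac P{A^2}\cdot2\bar LN\cdot24B\Delta=PT .
\]
In particular, this bound holds for each node.

Suppose instead that $g>r$. Then the phases run with probability at most $Q^{-18}$. Since $B\ge M\ge1+c^2+s$, we have $T\le71B\sqrt{\bk}$. Using the diameter of $X$ and \eqref{eq:Delta}, every transmission satisfies
\[
\|x_n\|^2\le\frac{4P\bk^2r^2}{A^2}\le\frac{P\bk TQ^{15}}{6NB}\le12P\bk^{3/2}Q^{15}\le PQ^{17}.
\]
The expected energy per slot is thus at most $P/Q$. In both cases the stage has power $P$.

\medskip\noindent\emph{Step 5: Deriving the error bound.}

Define the potential
\[
\Psi=\begin{cases}r&\text{if }g\le r/2,\\ 4Q^2g^2/r&\text{if }g>r/2.\end{cases}
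\]
In the second case $\Psi>Q^2r$. In both cases $\Psi\ge\max\{r,\,2g,\,4g^2/r\}$.

Under (a), $\Psi'=r/Q\le\Psi/Q$. Under (b), $\Psi'$ equals $Qr$ or $\Psi/Q$, so again $\Psi'\le\Psi/Q$. For an arbitrary outcome, let $\bar g=\max\{g,r/2\}$. Then $g+\kappa r\le(1+2\kappa)\bar g\le Q\bar g$ and $4\bar g^2/r\le\Psi$. Thus \eqref{eq:always} gives
\[
\Psi'\le\max\{Qr,\ 4Q^3(g+\kappa r)^2/r\}\le Q^5\Psi .
\]
Conditionally on the history at the start of the stage, we conclude that
\[
\E[\Psi'^2]\le\big(Q^{-2}+Q^{-12}Q^{10}\big)\Psi^2\le\Psi^2/Q .
\]
Initially $\Psi=2\sqrt G$. By \eqref{eq:sc}, $\err(\hat\theta)\le g^2/(2\mu)\le\Psi^2/(8\mu)$. The expected error after $j$ stages is therefore at most $GQ^{-j}/(2\mu)$.

Finally, $B\le CM\Lambda$, $T\le C\tau$ and $K\le C\Lambda$, so $S\le C\tau\Lambda$. The second inequality in \eqref{eq:main} follows from $Q^{-\lfloor k/S\rfloor}\le Qe^{-k\Lambda/S}$. \done

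\section{Proof of Theorem \ref{th:convex}}\label{app:convex}

Let $\mu=\varepsilon/R^2\le L$ and $F_\mu=F+\frac\mu2\|\cdot-\hat\theta_0\|^2$. This function is $\mu$-strongly convex. Its parameters satisfy $\kappa\le2L/\mu$, $\bk\le2\bar L/\mu$, $L/\mu\le Q$ and $\Lambda\le\Lambda_\varepsilon$. Also $\|\nabla F_\mu(\hat\theta_0)\|^2\le L^2R^2$. Since $F\le F_\mu$ and $\min F_\mu\le F(\theta^*)+\varepsilon/2$, Theorem \ref{th:main} gives
\[
\E[F(\hat\theta_k)]-F(\theta^*)\le\frac\varepsilon2+\frac{QL^2R^2}{2\mu}e^{-k/(C\tau)}\le\frac\varepsilon2\big(1+Q^3e^{-k/(C\tau)}\big).
\]
This is at most $\varepsilon$ once $k\ge3C\tau\Lambda$, which follows from \eqref{eq:convex} with a large enough constant. \done

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

Draw all entries $a_{n,i}$ independently and uniformly from $[-1,1]$. Let $\mathcal U$ collect the randomness of the protocol. Let $o_t=y_t$ in the blind case and $o_t=(y_t,h_{1,t},\dots,h_{N,t})$ in the gain-aware case, and write $o^t=(o_1,\dots,o_t)$. Then $x_{n,t}$ is a function of $(a_n,\mathcal U,o^{t-1})$, and $\hat\theta_k$ is a function of $(\mathcal U,o^k)$. With $a_{-n}=(a_j)_{j\ne n}$, define the mutual information
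\[
I_n=I(a_n;o^k\mid a_{-n},\mathcal U).
\]
Step 1 bounds $\sum_nI_n$ from below, and the other steps bound it from above.

\medskip\noindent\emph{Step 1: The information needed.}

Let $Z=N\mu\sqrt{d/G}\,\hat\theta_k-\sum_na_n$ and $\delta=2\mu N^2\varepsilon/G\le N/24$. Since $\err(\hat\theta_k)=G\|Z\|^2/(2\mu N^2d)$, we have $\E\|Z\|^2\le d\delta$. The vector $a_n+Z$ is a function of $(o^k,a_{-n},\mathcal U)$. By independence of the entries,
\[
I_n\ge\sum_iI_{n,i},\qquad I_{n,i}=I(a_{n,i};a_{n,i}+Z_i).
\]
At least $d/2$ coordinates have $\E Z_i^2\le2\delta$. Fix one of them. The Gaussian maximum-entropy bound gives
\begin{equation}\label{eq:small}
I_{n,i}\ge\ln2-\tfrac12\ln(4\pi e\delta)=\tfrac12\ln\frac1{\pi e\delta}.
\end{equation}
For larger $\delta$, put $V_n=a_{n,i}+Z_i$, so that $\E V_n^2\le\frac23+4\delta$. By the Cauchy--Schwarz inequality,
\[
\sum_n\E[a_{n,i}V_n]\ge\frac N3-\sqrt{\frac{2\delta N}3}\ge\frac N6 .
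\]
Since $a_{n,i}$ is centered and bounded by $1$, Pinsker's inequality gives $\E\big[\E[a_{n,i}\mid V_n]^2\big]\le2I_{n,i}$. Hence $\E[a_{n,i}V_n]\le\sqrt{2I_{n,i}(\frac23+4\delta)}$. Summing over $n$ and applying Cauchy--Schwarz again,
\begin{equation}\label{eq:large}
\sum_nI_{n,i}\ge\frac N{48+288\delta}.
\end{equation}
Using \eqref{eq:small} for $\delta\le0.01$ and \eqref{eq:large} otherwise, we obtain
\begin{equation}\label{eq:need}
\sum_nI_n\ge\frac{Nd}C\ln\Big(1+\frac1\delta\Big).
\end{equation}

\medskip\noindent\emph{Step 2: The limit set by the additive noise.}

Let $\psi$ be the law of one observation given the inputs $x_1,\dots,x_N$ of its slot. Let $\tilde\psi_n$ be any law that depends only on $(x_j)_{j\ne n}$. These inputs are determined by $(a_{-n},\mathcal U,o^{t-1})$. The chain rule and the variational bound on mutual information give
\begin{equation}\label{eq:chain}
I_n\le\sum_{t=1}^k\E\,\mathrm{KL}(\psi\,\|\,\tilde\psi_n),
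\end{equation}
where term $t$ is evaluated at the inputs of slot $t$.

In the gain-aware case, let $\tilde\psi_n$ be the law of the observation with $x_n$ replaced by $0$. The divergence is $\E[h^2]\|x_n\|^2/(2\sigma_w^2)$, so $I_n\le kd(1+c^2)/(2s)$. Together with \eqref{eq:need}, this proves \eqref{eq:low1}. Blind protocols are a special case.

\medskip\noindent\emph{Step 3: Each node is masked by the fading of the others.}

From now on the protocol is blind. Fix the inputs of a slot. Let $\psi$ be the density of $y$, and let $\psi_n$ be its density when $x_n$ is replaced by $0$. Write $H^2(\psi,\psi')=\int(\sqrt\psi-\sqrt{\psi'})^2\le2$. We claim that
\begin{equation}\label{eq:mask}
\sum_nH^2(\psi,\psi_n)\le d\,\Gamma .
\end{equation}
The quantity $H^2$ is jointly convex, is subadditive over product measures, and satisfies the data processing inequality. A shift of $\phi$ by $\beta\in\R$ has $H^2\le\beta^2\int((\sqrt\phi)')^2=J\beta^2/4$. A shift of the noise by $\beta\in\R^d$ has $H^2\le\|\beta\|^2/(4\sigma_w^2)$.

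Let $\chi_j\in\{0,1\}$ indicate that $h_j$ is drawn from $\phi$, and set
\[
\Sigma=\sigma_w^2I_d+\frac1J\sum_j\chi_jx_jx_j^T,\qquad\Sigma_n=\Sigma-\frac{\chi_n}Jx_nx_n^T,\qquad\lambda_n=\frac{x_n^T\Sigma_n^{-1}x_n}J .
\]
Condition on $h_n$, on $(\chi_j)_{j\ne n}$, and on the gains $h_j$ with $j\ne n$ and $\chi_j=0$. Node $n$ shifts the output by $v=h_nx_n$. The same shift results from moving the noise by $\sigma_w^2\Sigma_n^{-1}v$ and each remaining gain $h_j$ by $x_j^T\Sigma_n^{-1}v/J$. Adding the bounds for these shifts shows that the conditional value of $H^2$ is at most
\[
\tfrac14v^T\Sigma_n^{-1}v=\tfrac14Jh_n^2\lambda_n .
\]
We average, using Jensen's inequality in $h_n$ and the inequality $\min\{2,b\lambda\}\le(2+b)\lambda/(1+\lambda)$ for $b,\lambda\ge0$. This gives
\[
H^2(\psi,\psi_n)\le\omega\Gamma\,\E\frac{\lambda_n}{1+\lambda_n}=\Gamma\,\E\frac{\chi_n\lambda_n}{1+\lambda_n}=\Gamma\,\E\frac{\chi_nx_n^T\Sigma^{-1}x_n}J .
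\]
The first equality holds because $\lambda_n$ is independent of $\chi_n$. The second is the Sherman--Morrison formula. The sum over $n$ of the right side is $\Gamma\,\E\operatorname{tr}(I_d-\sigma_w^2\Sigma^{-1})\le d\,\Gamma$, which proves \eqref{eq:mask}.

\medskip\noindent\emph{Step 4: From Hellinger distance to information.}

Let $\psi_0$ be the product of $d$ centered Cauchy densities of scale $\sigma_w$, and take $\tilde\psi_n=(1-\frac1N)\psi_n+\frac1N\psi_0$. By convexity and \eqref{eq:mask},
\[
\sum_nH^2(\psi,\tilde\psi_n)\le d\,\Gamma+2 .
\]
Put $u(y)=1+\|y\|^2/(d\sigma_w^2)$. Since $\psi\le(2\pi\sigma_w^2)^{-d/2}$, the inequality of arithmetic and geometric means gives $\psi/\tilde\psi_n\le N(2u)^d$. Therefore
\[
\ln(\psi/\tilde\psi_n)\le\ln N+d\ln(2W)+du/W .
\]
We use the standard inequality
\[
t\ln t-t+1\le(\sqrt t-1)^2\big(2+\max\{\ln t,0\}\big),\qquad t>0,
\]
which is checked by differentiating in $\sqrt t$ on each side of $t=1$. Apply it with $t=\psi/\tilde\psi_n$ and integrate against $\tilde\psi_n$. On the set where $t>1$ we have $(\sqrt\psi-\tilde\psi_n^{1/2})^2\le\psi$. It follows that
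\[
\mathrm{KL}(\psi\,\|\,\tilde\psi_n)\le\big(2+\ln N+d\ln(2W)\big)H^2(\psi,\tilde\psi_n)+\frac dW\int u\,\psi .
\]
By \eqref{eq:power} and Cauchy--Schwarz, the average of $\E u(y_t)$ over the $k$ slots is at most $2+N^2(1+c^2)/s=W/N$. We sum \eqref{eq:chain} over $n$ and use $\Gamma\ge2$ and $W\ge2N$ to get
\[
\sum_nI_n\le k\Big[\big(2+\ln N+d\ln(2W)\big)(d\,\Gamma+2)+d\Big]\le Ckd^2\,\Gamma\ln W .
\]
Comparison with \eqref{eq:need} proves \eqref{eq:low2}. \done

\end{document}
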